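\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Can Identical Prosumers Learn to Act Differently?\\
A Step-size Threshold for Daily-Cycling Batteries\\ in Mean-field Electricity Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An electricity market equilibrium may require identical batteries at one bus to follow different schedules. In the learning algorithm of Feng and Liu, their owners observe the same prices and apply the same update. Their beliefs differ only through a random initial guess, which is gradually forgotten. We ask whether this vanishing difference can divide the population in the right proportions.

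We study batteries that empty at a fixed hour of each day, on any network with Lipschitz prices and i.i.d.\ daily loads. Initial beliefs have a regular density, weather gives daily prices a bounded density, and agents are never replaced. For a continuum of agents, in every such market that requires a division, the step sizes $\delta(k+k_0)^{-r}$ with $0\le r\le1$ make daily behavior settle at equilibrium if and only if $r=1$ and $\delta<1$. Sample averaging is the boundary case, and it fails. With step size $1/(2k+2)$ and $I$ agents per type, the expected excess cost on day $T$ is $O((T^{-1/2}+I^{-1/2})\log T)$. With the original exponent $r=1/2$, agents of the same type move in lockstep. In a two-bus example with negative prices, they learn the equilibrium prices exactly, yet they lose money and leave the system costlier and more volatile than it would be without batteries.
\end{abstract}

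\section{Introduction}

A large fleet of home batteries is useful to the grid when it spreads its charging over the cheap hours. If every battery selects the same hour, that hour is no longer cheap. \citet{FL} propose a decentralized way to operate such a fleet. Each prosumer draws a random belief about the locational marginal price (LMP) at every hour of the day and operates its battery optimally against that belief. On day $k$ it moves the belief toward the observed LMPs with step size $\delta(k+1)^{-1/2}$. No other communication is needed.

Agents at the same bus see the same LMPs, so their beliefs merge. This need not matter when the equilibrium prices determine a unique optimal schedule. They may fail to do so for two reasons. With constant efficiency, a large fleet levels the prices of the hours in which it charges, and its members become indifferent among those hours. With negative LMPs, energy losses are rewarded and the prosumer's problem is nonconvex. In both cases the population may have to \emph{split} among several schedules, in proportions that the equilibrium prices do not reveal. Can agents whose beliefs converge to one another learn such a split?

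We make three contributions. First, we show that they can, and that the relevant quantity is the weight $w_k$ that a belief gives to day $k$ relative to the initial guess. For nonsummable step sizes and a continuum of agents, daily behavior settles at equilibrium if $w_k\log k\to0$. In every market that requires splitting, it settles only if $w_k\to0$. A logarithmic gap remains for arbitrary sequences, but the two conditions give an exact threshold for power laws. Second, we give a convergence rate for finite populations under the step size $\delta/(k+1)$, $0<\delta<1$. Only the exponent of the original rule changes. Third, we show that the original rule drives each type into lockstep, and we quantify the loss. When LMPs are affine in demand, beliefs and time-averaged prices still converge to their equilibrium values, so neither reveals the failure.

These results are proved under Assumptions \ref{as:lmp}--\ref{as:weather}, which ask for Lipschitz LMPs, daily emptying, dispersed initial beliefs and nondegenerate weather. Daily emptying is the main restriction. We treat the basic algorithm, with common step sizes and without emergency signals or regeneration of agents. Positive prices together with rate-dependent efficiency, as in the simulations of \citet{FL}, never require splitting. Even there, however, the original rule needs at least of order $\kappa^{-2}$ days if the efficiency slopes are at most $\kappa$ and the constant-efficiency limit requires splitting. Our rate does not depend on $\kappa$.

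Section \ref{sec:lit} discusses earlier work. Sections \ref{sec:market} and \ref{sec:prosumer} describe the market and the prosumers, and Section \ref{sec:mfe} defines equilibrium. Section \ref{sec:learn} contains the main results, Section \ref{sec:example} solves a test case, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

\section{Literature Review}\label{sec:lit}

Synchronized response to a common price is a familiar problem in power systems. \citet{Ma} stabilize vehicle charging by penalizing deviations from the population mean, and \citet{Gan} penalize changes from the previous schedule. \citet{AlD} prove existence and uniqueness for a finite-horizon, price-coordinated charging game. The difficulty studied here is described by \citet[Section 3.3]{Hirth}. He observes that, for identical batteries with linear costs, equilibrium prices do not determine dispatch, and the fleet can alternate between hours. Our remedy adds no penalty and no new signal.

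In game theory, \citet{FK} distinguish convergence of beliefs from convergence of behavior, and \citet{Harsanyi} shows that small private differences can implement mixed equilibria. Populations of learners with different beliefs are studied by \citet{Hopkins} and \citet{FT}, in matching models where agents have different experiences. Our agents share all their observations. Convergence results for fictitious play in mean-field and nonatomic games primarily concern averaged play \citep{CH,HLMS}. Convergence of current play has been obtained with other rules, such as increasingly rare revisions \citep{SKX}, dual averaging \citep{HLMS} and mirror descent \citep{Perolat}. Our agents take an exact, deterministic best response every day.

Our positive results rest on the observation that the initial belief acts as the perturbation in the follow-the-perturbed-leader method \citep{Hannan,KV}. The remaining tools for that half are known. Averaging over a perturbation amounts to regularization \citep{HS,ALST}, which gives dual averaging \citep{Nesterov}. The passage from averages to the last iterate follows \citet{SZ}, with a free final step as in \citet{ZG}. For affine prices we use the link between fictitious play and the Frank--Wolfe method \citep{LP}.

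The closest threshold is due to \citet{BF}. They prove that smooth fictitious play has no regret when its precision is at most $k^{\nu}$ with $\nu<1$, and they give one game and one opponent for which precision $k$ fails. Our converse holds in \emph{every} market of our class that requires splitting, and the prices are generated by the learners themselves. It comes from an inequality bounding the diversity of a population by its sensitivity to prices (Lemma \ref{lem:disp}). We know of no earlier converse of this kind.

\section{Wholesale Energy Market Operations}\label{sec:market}

We use the network model of \citet{FL}. For a vector $B\in\R^N$ of nodal demands, the hourly dispatch cost is
\begin{equation}\label{eq:ED}
\Phi(B)=\min\Big\{\sum_n C_n(g_n):\ \mathbf 1^{\top}g\ge\mathbf 1^{\top}B,\ \
-\widehat F\le \mathrm{PTDF}\,(g-B)\le\widehat F,\ \ 0\le g\le\widehat G\Big\}.
\end{equation}
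The costs $C_n$ are strongly convex quadratics, $\mathrm{PTDF}$ is the matrix of power transfer distribution factors, and $\widehat F$ and $\widehat G$ are line and generator limits. The function $\Phi$ is convex, and the LMP vectors are its subgradients.

\begin{assumption}[Regular prices]\label{as:lmp}
All demand vectors that the loads and a continuum of batteries can produce lie in an open convex set $\mathcal B$. On $\mathcal B$, problem \eqref{eq:ED} is feasible and the LMP vector $P(B)=\nabla\Phi(B)$ is unique, bounded and Lipschitz.
\end{assumption}

\citet[Proposition 1]{FL} derive uniqueness and Lipschitz continuity from a constraint qualification. We allow LMPs of either sign.

Days are indexed by $k=0,1,\dots$ and have $H$ hours. The aggregate net loads on day $k$, excluding batteries, form an array $\omega_k\in\R^{N\times H}$. These arrays are i.i.d.\ with compact support. Loads within a day may be correlated.

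\section{A Prosumer's Daily Problem}\label{sec:prosumer}

\subsection{Assumptions on the Agents}

There are finitely many types $\theta$. Type $\theta$ is located at bus $n(\theta)$, and its members share a total capacity $\overline C^\theta>0$ equally. Let $e_h\in[0,1]$ be the state of charge after hour $h$. The action $a=e_h-e_{h-1}$ requires a purchase, per unit of capacity, of
\[
v(a)=\begin{cases}a(\alpha_0+\alpha_d a),&-1\le a<0,\\ a/(\alpha_0-\alpha_c a),&0\le a\le1.\end{cases}
\]
Here $0<\alpha_0<1$ and $0\le\alpha_c,\alpha_d<\alpha_0$, and the parameters may depend on $\theta$. \citet{FL} take the slopes $\alpha_c,\alpha_d$ to be positive; we also allow zero. An agent minimizes its infinite-horizon cost at the prices it expects, with a common hourly discount factor $\beta\in(0,1)$. Its own load adds a constant to this cost and is omitted. Batteries start empty.

\begin{assumption}[Daily emptying]\label{as:empty}
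For each type there is a box $K^\theta=\prod_h[\underline P_h,\overline P_h]$ containing every possible daily LMP vector at its bus. Against any price sequence whose days all lie in $K^\theta$, every optimal plan that starts a day empty also ends that day empty.
\end{assumption}

The day may begin at any hour. A natural choice is during the price decline after the evening peak, as Lemma \ref{lem:empty}(a) makes precise.

\subsection{Optimal Schedules}

The \emph{schedules} of type $\theta$ form the compact, generally nonconvex set
\[
X^\theta=\big\{\big(v(e_h-e_{h-1})\big)_{h=1}^H:\ e\in[0,1]^{H+1},\ e_0=e_H=0\big\}.
\]
We equip $\R^H$ with the inner product $\ip bx=\sum_h\beta^{h-1}b_hx_h$ and its norm.

\begin{lemma}\label{lem:empty}
(a) Let $2\alpha_d<\alpha_0$ and extend the bounds of $K^\theta$ periodically. Suppose there are hours $1\le s\le H<t$ such that
\begin{equation}\label{eq:drop}
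\underline P_i\,\lambda_i>\beta^{j-i}\max\{\overline P_j,0\}\,\mu_j\qquad\text{for all } s\le i\le H<j\le t,
\end{equation}
where $\lambda_s=\alpha_0-2\alpha_d$, $\mu_t=\alpha_0/(\alpha_0-\alpha_c)^2$, and otherwise $\lambda_i=1/\alpha_0$, $\mu_j=\alpha_0$. Then, for prices in $K^\theta$, every optimal plan that starts in any state no later than hour $s$ has $e_H=0$.

(b) Under Assumption \ref{as:empty}, consider an agent with beliefs in $K^\theta$ that solves its infinite-horizon problem every hour and revises the belief for each hour after that hour. Its possible schedules on a given day are exactly the minimizers of $\ip b\cdot$ over $X^\theta$, where $b$ is its belief at the start of the day.
\end{lemma}

The proof is in Appendix \ref{app:basic}. Part (b) reduces Algorithm 1 of \citet{FL} to one decision per day. If agents are instead designed to plan one day at a time, ending empty, the second sentence of Assumption \ref{as:empty} is not needed for our learning results.

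Let $S^\theta(b)$ be the lexicographically smallest minimizer. It satisfies
\begin{equation}\label{eq:homog}
S^\theta(cb)=S^\theta(b)\qquad\text{for all }c>0.
\end{equation}
Let $V^\theta\subseteq X^\theta$ be the closure of the set of extreme points of $\conv X^\theta$. The concave function $\varphi^\theta(b)=\min_{x\in X^\theta}\ip bx$ is differentiable almost everywhere. At such points the minimizer is unique, equals the gradient, and belongs to $V^\theta$.

\section{Mean-field Equilibria with Split Populations}\label{sec:mfe}

A \emph{profile} $z\in Z=\prod_\theta\conv X^\theta$ lists the mean schedule of each type. On profiles we use the inner product $\ip pz=\sum_\theta\overline C^\theta\ip{p^\theta}{z^\theta}$. The demands, prices and expected daily cost are
\[
B_{n,h}=\omega_{n,h}+\sum_{\theta:\,n(\theta)=n}\overline C^\theta z^\theta_h,\qquad
p^\theta_h(z,\omega)=P_{n(\theta)}(B_{\cdot,h}),\qquad
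f(z)=\E\sum_h\beta^{h-1}\Phi(B_{\cdot,h}).
\]
By Assumption \ref{as:lmp}, $f$ is convex near $Z$, and $\nabla f(z)=\E\,p(z,\omega)$ is bounded and Lipschitz. Put
\[
f^*=\min_Z f,\qquad V=\prod_\theta V^\theta,\qquad \Delta=\min_V f-f^*\ge0.
\]

\begin{definition}
A profile $z$ is an \emph{equilibrium} if each $z^\theta$ is the mean of a distribution on the schedules that are optimal at the expected prices $\nabla f(z)^\theta$. The market \emph{requires splitting} if no equilibrium belongs to $V$.
\end{definition}

Under Assumption \ref{as:empty}, this is the mean-field equilibrium of \citet{FL}, except that agents of one type may choose different optimal policies.

\begin{proposition}[Equilibria]\label{prop:eq}
Let Assumption \ref{as:lmp} hold.
\begin{enumerate}
\item[(a)] The set of equilibria is $Z^*=\arg\min_Zf$, and all equilibria have the same expected prices $p^*$. The market requires splitting if and only if $\Delta>0$.
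\item[(b)] Suppose all slopes are zero and every equilibrium has a coordinate $z_h^\theta\notin\{-\alpha^\theta_0,0,1/\alpha^\theta_0\}$. Then the market requires splitting.
\item[(c)] If all slopes and all coordinates of $p^*$ are positive, the market does not require splitting.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:basic}. Part (b) covers fleets that must spread a charge over several hours. An individual battery could do the same, but it would choose to only at an exact tie. Section \ref{sec:example} shows that part (c) can fail with negative prices.

\section{Learning in the Mean-field Game}\label{sec:learn}

\subsection{The Role of the Initial Belief}

An agent of type $\theta$ starts from a belief $b_0=\xi$, follows $S^\theta(b_k)$ on day $k$, and updates by
\begin{equation}\label{eq:rule}
b_{k+1}=(1-\gamma_k)b_k+\gamma_kp_k^\theta,\qquad p_k=p(z_k,\omega_k).
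\end{equation}
Here $z_k$ is the realized profile, and the step sizes $\gamma_k\in(0,1)$ are deterministic and common to all agents. The \emph{original rule} is $\gamma_k=\delta(k+1)^{-1/2}$ with $0<\delta<1$.

\begin{assumption}[Dispersed initial beliefs]\label{as:prior}
Initial beliefs of type $\theta$ have a density $\rho^\theta$ that is positive and Lipschitz on a closed box $Q^\theta\subseteq K^\theta$ and zero outside it.
\end{assumption}

\begin{assumption}[Weather]\label{as:weather}
For all $z\in Z$ and all $\theta$, the vector $p^\theta(z,\omega)$ has a density on $\R^H$ bounded by a constant $M$.
\end{assumption}

Assumption \ref{as:weather} holds if the daily load at each battery bus has a bounded density conditional on the other loads, and the LMP there increases with local demand at a rate bounded away from zero. It is used only for the negative results.

A finite population has at least $I$ agents of each type, with initial beliefs drawn independently of one another and of the loads. In the continuum, written $I=\infty$, the initial beliefs are distributed exactly according to $\rho^\theta$.

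Define
\[
\sigma_k=\prod_{j<k}(1-\gamma_j),\qquad w_k=\frac{\gamma_k}{\sigma_{k+1}},\qquad
s_k=\sum_{j<k}w_j=\frac1{\sigma_k}-1,\qquad Y_k=\sum_{j<k}w_jp_j.
\]
Induction in \eqref{eq:rule} gives
\begin{equation}\label{eq:belief}
b_k=\sigma_k(\xi+Y^\theta_k).
\end{equation}
Beliefs therefore merge at rate $\sigma_k$. By \eqref{eq:homog}, however, the agent follows $S^\theta(\xi+Y_k^\theta)$, in which $\xi$ keeps its full size. Writing $\overline S^\theta(y)=\E S^\theta(y+\xi)$, the continuum obeys
\begin{equation}\label{eq:DA}
z_k=\overline S(Y_k),\qquad Y_{k+1}=Y_k+w_kp_k.
\end{equation}
Since $p_k$ is an unbiased estimate of $\nabla f(z_k)$, the population performs stochastic dual averaging on $f$, with step size $w_k$. Under the original rule $\gamma_k$ tends to zero, but
\begin{equation}\label{eq:worig}
w_k\ge\delta(k+1)^{-1/2}\exp\big(2\delta(\sqrt{k+2}-1)\big)\longrightarrow\infty.
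\end{equation}

\subsection{The Step-size Threshold}

\begin{definition}
Learning \emph{settles} if $f(z_k)\to f^*$ and $z_{k+1}-z_k\to0$ in probability.
\end{definition}

When the equilibrium is unique, this says exactly that $z_k$ converges to it in probability.

\begin{proposition}[Threshold]\label{prop:main}
Let Assumptions \ref{as:lmp}--\ref{as:prior} hold, with $I=\infty$ and $\sum_k\gamma_k=\infty$.
\begin{enumerate}
\item[(a)] If $w_k\log k\to0$, learning settles and all beliefs converge in probability to the equilibrium prices.
\end{enumerate}
Suppose in addition that Assumption \ref{as:weather} holds and the market requires splitting.
\begin{enumerate}
\item[(b)] If learning settles, then $w_k\to0$.
\item[(c)] Let $\gamma_k=\delta(k+k_0)^{-r}$, with $0\le r\le1$, $k_0>0$ and $0<\delta<k_0^r$. Learning settles if and only if $r=1$ and $\delta<1$.
\end{enumerate}
\end{proposition}

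The proof is in Appendices \ref{app:pos} and \ref{app:neg}. The idea behind (b) is that a divided population must contain agents who are nearly indifferent. Its mean schedule is then sensitive to $Y_k$, which the weather moves by an amount of order $w_k$ each day. The threshold does not depend on the network, the batteries or the size of the weather noise. Sample averaging, $\gamma_k=1/(k+k_0)$, has constant $w_k$ and does not settle.

Below, $C$ denotes a constant that may change from line to line. It depends only on $H$, $\beta$, the capacities, the data in the assumptions, a bound on the sets $X^\theta$, and $\delta$ where it appears. In particular, it does not grow as the efficiency slopes tend to zero.

\begin{proposition}[Finite populations]\label{prop:rate}
Let Assumptions \ref{as:lmp}--\ref{as:prior} hold and let $\gamma_k=\delta/(k+1)$ with $0<\delta<1$. For all $T\ge2$ and $I\le\infty$,
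\[
\E f(z_T)-f^*\le C\big(T^{-\min\{\delta,1-\delta\}}+I^{-1/2}\big)\log T.
\]
The average of $\E f(z_k)-f^*$ over $k<T$ with weights $w_k$ satisfies the same bound, with no logarithm on $I^{-1/2}$.
\end{proposition}

The proof is in Appendix \ref{app:pos}. The best exponent in this bound is obtained at $\delta=1/2$.

\subsection{Lockstep and Its Cost}

\begin{proposition}[Lockstep]\label{prop:lock}
Let Assumptions \ref{as:lmp}--\ref{as:weather} hold, with $I\le\infty$.
\begin{enumerate}
\item[(a)] The schedules $x_k,x_k'$ of any two agents of the same type satisfy $\E\|x_{k+1}-x'_{k+1}\|\le C/w_k$. Under the original rule, $\E\sum_k\|x_k-x_k'\|<\infty$.
\item[(b)] $\E f(z_{k+1})-f^*\ge\Delta-C/w_k$.
\item[(c)] Take a market with zero slopes that requires splitting, with gap $\Delta_0$. Suppose the assumptions hold with the same data for all sufficiently small slopes. If the slopes are replaced by values at most $\kappa$, with $\kappa$ small, the new market satisfies
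\[
\E f(z_{k+1})-f^*\ge\Delta_0-C\big(1/w_k+\sqrt{\kappa/\gamma_k}\big).
\]
Under the original rule, the expected excess cost is thus at least $\Delta_0/2$ on all days $k_1\le k\le c\kappa^{-2}$, where $k_1$ and $c>0$ do not depend on $\kappa$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:neg}. The next result shows that the loss in (b) can coexist with correct beliefs. It assumes affine LMPs, as arise when the binding constraints of \eqref{eq:ED} are linearly independent and do not change. The batteries' profit on day $k$ is $-\ip{p_k}{z_k}$. Its expected equilibrium value $\Pi^*=-\ip{p^*}{z^*}$ is the same for all $z^*\in Z^*$.

\begin{proposition}[Correct beliefs and lost profit]\label{prop:affine}
Let Assumptions \ref{as:lmp}--\ref{as:prior} hold, with $I\le\infty$ and $P$ affine on $\mathcal B$. Under the original rule, all beliefs converge to the equilibrium prices, $T^{-1}\sum_{k<T}p_k\to p^*$, and $\dist(T^{-1}\sum_{k<T}z_k,Z^*)\to0$, all in probability. Moreover,
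\begin{equation}\label{eq:twice}
\Pi^*-\frac1T\sum_{k<T}\E\big[-\ip{p_k}{z_k}\big]=\frac2T\sum_{k<T}\big(\E f(z_k)-f^*\big)+o(1).
\end{equation}
If Assumption \ref{as:weather} also holds, the long-run daily profit falls short of $\Pi^*$ by at least $2\Delta$.
\end{proposition}

The proof is in Appendix \ref{app:affine}.

\section{An Analytical Example}\label{sec:example}

\subsection{Test Case}

Two buses are joined by a line of capacity $20$, with the hub at bus 1. The generators have capacity $100$ and costs $C_1(g)=g^2/2+10g$ and $C_2(g)=g^2/2-20g$, so the second is subsidized. The load at bus 1 is $30$. On $\mathcal B=\{|B_1-30|<1,\ |B_2|<5\}$, the line is congested toward bus 1 and the LMPs are $B_1-10$ and $B_2$. The binding constraints are linearly independent.

Bus 2 has one battery type, with total capacity $1$, $\alpha_0=0.95$ and $\alpha_c=\alpha_d=0.05$. A full charge buys $u=10/9$ and a full discharge sells $d=9/10$. Let $H=11$. For $1\le j\le10$, let $x^{(j)}$ be the schedule that rests in hour $j$ and otherwise alternates between full charge and full discharge. Put
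\[
z^*=\tfrac12\big(x^{(1)}+x^{(10)}\big)=\Big(\tfrac u2,\tfrac{u-d}2,\dots,\tfrac{u-d}2,\tfrac u2,-d\Big),\qquad
p^*_h=\begin{cases}-\beta^{1-h},&h\le10,\\ \beta^{-10},&h=11.\end{cases}
\]
The net load at bus 2 is $\pi=p^*-z^*$ plus independent noise, uniform on $[-0.05,0.05]$ in each hour. Initial beliefs are uniform on $K=\prod_h[\pi_h-1,\pi_h+1.2]$.

\subsection{Result Analysis}

We measure volatility by the daily sum of absolute hourly changes in the LMP at bus 2. Its long-run average is $H$ times the incremental mean volatility used by \citet{FL}.

\begin{proposition}\label{prop:example}
For all $\beta<1$ sufficiently close to $1$, the test case satisfies Assumptions \ref{as:lmp}--\ref{as:weather}. Its unique equilibrium is $z^*$, and it requires splitting. No mean-field equilibrium has all agents using one deterministic stationary policy. Under the original rule, for every $\delta\in(0,1)$ and $I\le\infty$, all beliefs converge to $p^*$ in probability. All limit points of the time-averaged expected daily values satisfy the bounds in Table \ref{tab}.
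\end{proposition}

\begin{table}[h]
\centering
\caption{Long-run daily values in the test case}\label{tab}
\begin{tabular}{lccc}
\toprule
Scenario & Cost relative to no batteries & Battery profit & Volatility\\
\midrule
No batteries & $0$ & $0$ & $<9$\\
Equilibrium & $<-3.6$ & $>2.8$ & $<5.2$\\
Original rule & $>0.7$ & $<-5.8$ & $>11$\\
\bottomrule
\end{tabular}
\end{table}

The proof is in Appendix \ref{app:example}. By Proposition \ref{prop:main}, changing the exponent from $1/2$ to $1$ moves a continuum of agents from the third row to the second. The example also shows that the existence result of \citet[Proposition 3]{FL}, whose concavity argument uses positive LMPs, does not extend to negative ones.

\section{Conclusion and Future Research}\label{sec:concl}

Under our assumptions, random initial beliefs are enough to divide identical batteries among the schedules that an equilibrium needs. For this to work, the initial belief must become negligible compared with all observations together, while each single observation becomes negligible compared with the initial belief. The step size $\delta/(k+1)$ with $\delta<1$ has both properties. Sample averaging and the original rule have only the first.

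We do not know whether the logarithm in Proposition \ref{prop:main}(a) can be removed. Batteries that never empty at a common hour require another argument, since $f$ is then unavailable. Regeneration and agent-specific step sizes are further sources of diversity, and it remains to be determined whether they can replace a slowly fading initial belief.

\appendix
\section{Proofs}

Throughout, $\F_k$ is generated by the initial beliefs and $\omega_0,\dots,\omega_{k-1}$. Thus $Y_k$ and $z_k$ are $\F_k$-measurable, and $\E[p_k\mid\F_k]=\nabla f(z_k)$. All beliefs stay in $K^\theta$. In the continuum, an agent is identified with its initial belief.

\subsection{Proofs of Lemma \ref{lem:empty} and Proposition \ref{prop:eq}}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:empty}]
(a) Suppose an optimal plan has $e_H>0$. Take the smallest $i\in[s,H]$ and the largest $j\in[H+1,t]$ such that $e_i,\dots,e_{j-1}$ are all positive. Lower these states by a small $\epsilon>0$. This is feasible. It lowers the action at hour $i$ by $\epsilon$, raises the action at hour $j$ by $\epsilon$, and changes no other action.

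All slopes of $v$ lie in $[\lambda_s,\mu_t]\subset(0,\infty)$. If $i>s$, then $e_{i-1}=0$, so hour $i$ is a charging hour and the slope there is at least $1/\alpha_0$. If $j<t$, then $e_j=0$, so hour $j$ is a discharging hour and the slope there is at most $\alpha_0$. By \eqref{eq:drop}, $\underline P_i>0$ and the cost strictly decreases, a contradiction.

(b) At any hour, the agent plans against the unrevised coordinates of $b$ for the rest of the day, and against its current belief on later days. Extend this sequence back to the start of the day using $b$. Every day of the sequence lies in $K^\theta$. By Assumption \ref{as:empty}, its optimal plans are exactly the optimal one-day plans for $b$, followed by optimal plans for the later days. Suppose inductively that the actions so far begin an optimal one-day plan. By the principle of optimality, the optimal next actions are exactly those that continue such a plan.
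\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eq}]
(a) A profile $z$ is an equilibrium exactly when it minimizes $\ip{\nabla f(z)}\cdot$ over $Z$. This is the optimality condition for $f$. If $z,z'\in Z^*$, then $0\le\ip{\nabla f(z)}{z'-z}\le f(z')-f(z)=0$. Hence $z'$, like $z$, minimizes $f-\ip{\nabla f(z)}\cdot$ on a neighborhood of $Z$, and $\nabla f(z')=\nabla f(z)$. The last claim follows from compactness of $V$.

(b) With zero slopes, $v(a)=a_+/\alpha_0-\alpha_0(-a)_+$. The schedule of a path $e$ is then the average, over $t\in(0,1)$, of the schedules of the paths $(\mathbf 1\{e_h>t\})_h$. Thus $\conv X^\theta$ is a polytope whose vertices have coordinates in $\{-\alpha_0,0,1/\alpha_0\}$.

(c) With positive slopes, $v$ is strictly convex. At positive prices the daily cost is then strictly convex in $e$. The optimal schedule is unique, and is therefore an extreme point of $\conv X^\theta$.
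\end{proof}

\subsection{Proofs of Propositions \ref{prop:main}(a) and \ref{prop:rate} -- Convergence}\label{app:pos}

For finite populations we need two known results.

\begin{theorem}\label{thm:vc}
(i) The fibers of a semialgebraic set form a class of finite VC dimension \citep{Laskowski}.
(ii) Let $\mathcal G$ be a jointly Borel, Euclidean-parametrized class of functions bounded by $1$, whose subgraphs have finite VC dimension. For i.i.d.\ $\xi_i$,
\[
\E\sup_{g\in\mathcal G}\Big|\frac1I\sum_{i\le I}g(\xi_i)-\E g(\xi_1)\Big|\le C'I^{-1/2},
\]
where $C'$ depends only on that dimension \citep[Theorems 2.6.7 and 2.14.1]{VW}.
\end{theorem}

By the Tarski--Seidenberg theorem, $S^\theta_h(y+\xi)$ is semialgebraic jointly in $\xi$, $y$, $\beta$ and the battery parameters. Theorem \ref{thm:vc} therefore applies to the functions $\xi\mapsto S^\theta_h(y+\xi)$, $y\in\R^H$, with a dimension bounded in terms of $H$. Put $\bar z_k=\overline S(Y_k)$. Because the estimate is uniform in $y$, it may be evaluated at the random point $Y_k$, which gives
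\begin{equation}\label{eq:sample}
\E\|z_k-\bar z_k\|\le CI^{-1/2}\qquad\text{for all }k.
\end{equation}

\begin{lemma}\label{lem:last}
Let $g_k=\E f(\bar z_k)-f^*$. If $0\le m<T$ and $\tau\ge\max_{m\le k<T}w_k$, then
\[
g_T\le C\left[\frac1{s_T}+\frac{\sum_{k<m}w_k^2+s_mI^{-1/2}}{s_T-s_m}
+\big(\tau+I^{-1/2}\big)\Big(1+\log\big(1+\tfrac{s_T}{\tau}\big)\Big)\right].
\]
\end{lemma}

\begin{proof}
The function $\psi(y)=\sum_\theta\overline C^\theta\,\E\varphi^\theta(y^\theta+\xi^\theta)$ is concave with gradient $\overline S$. By Assumption \ref{as:prior}, translating $\rho^\theta$ by $y$ changes it by at most $C\|y\|$ in $L^1$. Since $S^\theta$ is bounded, $\overline S$ is Lipschitz. Prices are bounded, so
\begin{equation}\label{eq:smooth}
w_k\ip{p_k}{\bar z_k}\le\psi(Y_{k+1})-\psi(Y_k)+Cw_k^2.
\end{equation}
The profiles through day $T$ do not depend on $w_T$, so in this proof we may set $w_T=\tau$.

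Concavity gives $\psi(Y_{T+1})-\psi(Y_j)\le\ip{Y_{T+1}-Y_j}{\bar z_j}$. For $z^*\in Z^*$, the definition of $\varphi^\theta$ gives $\psi(Y_{T+1})-\psi(0)\le\ip{Y_{T+1}}{z^*}+C$. Also, for any $\F_k$-measurable $z\in Z$, convexity of $f$, Lipschitz continuity of $\nabla f$ and \eqref{eq:sample} give
\[
\E\ip{p_k}{\bar z_k-z}=\E\ip{\nabla f(z_k)}{\bar z_k-z}\ge\E[f(\bar z_k)-f(z)]-CI^{-1/2}.
\]
Sum \eqref{eq:smooth} and apply these inequalities with $z=\bar z_j$ and $z=z^*$. With $c_k=C(w_k^2+w_kI^{-1/2})$ and $R_j=\sum_{k=j}^Tc_k$, we obtain
\begin{equation}\label{eq:regret}
\sum_{k=j}^Tw_k(g_k-g_j)\le R_j\quad(0\le j\le T),\qquad \sum_{k=0}^Tw_kg_k\le C+R_0.
\end{equation}

Let $W_j=\sum_{k=j}^Tw_k$ and $A_j=(\sum_{k=j}^Tw_kg_k-R_j)/W_j$. Then \eqref{eq:regret} says that $A_j\le g_j$ and $A_0\le C/W_0$. For $j<T$,
\[
W_{j+1}A_{j+1}=W_jA_j-w_jg_j+c_j\le W_{j+1}A_j+c_j.
\]
Since $A_T=g_T-c_T/\tau$, it follows that
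\[
g_T\le\frac C{W_0}+\frac{c_T}\tau+\sum_{j<T}\frac{c_j}{W_{j+1}}.
\]
For $j<m$, use $W_{j+1}\ge s_T-s_m$. For $m\le j<T$ we have $w_j\le\tau\le W_{j+1}$, so
\[
\frac{w_j}{W_{j+1}}\le\frac{2w_j}{W_j}\le2\log\frac{W_j}{W_{j+1}}.
\]
These terms sum to at most $2\log(1+s_T/\tau)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(a)]
Here $z_k=\bar z_k$, and $\sum\gamma_k=\infty$ implies $s_T\to\infty$. Let $m$ be the largest index with $s_m\le s_T/2$. Since $(w_k)$ is bounded, $s_T=O(m+1)$, and so $m\to\infty$. Take $\tau=\max\{1/s_T,\sup_{k\ge m}w_k\}$ in Lemma \ref{lem:last}. The second term is at most $2\sum_{k<T}w_k^2/s_T$, which tends to zero because $w_k\to0$. The third is $O(\tau\log s_T)$, which tends to zero because $\sup_{k\ge m}w_k=o(1/\log m)$. Hence $g_T\to0$. By \eqref{eq:DA}, $\|z_{k+1}-z_k\|\le Cw_k\to0$, so learning settles.

By compactness and Proposition \ref{prop:eq}(a), $\E\|\nabla f(z_k)-p^*\|\to0$. The martingale $\sum_{k<T}w_k(p_k-\nabla f(z_k))$ has second moment at most $C\sum_{k<T}w_k^2=o(s_T^2)$. Thus $Y_T/s_T\to p^*$ in probability, and \eqref{eq:belief} gives the convergence of beliefs.
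\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
We have $\sigma_k\asymp(k+1)^{-\delta}$ and $w_k\asymp(k+1)^{\delta-1}$. Take $m=\lfloor T/2\rfloor$ and $\tau=\max_{m\le k<T}w_k\asymp T^{\delta-1}$. Then $s_T\asymp s_T-s_m\asymp T^\delta$ and $\sum_{k<T}w_k^2\le CT^{\max\{0,2\delta-1\}}\log T$. Lemma \ref{lem:last} and \eqref{eq:sample} give the first bound. The second inequality in \eqref{eq:regret} holds for any positive final weight. Applying it to days $0,\dots,T-1$ with the actual weights, and using \eqref{eq:sample}, gives the bound on the average.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:main}(b,c) and \ref{prop:lock} -- Lockstep}\label{app:neg}

We use two facts about functions of bounded variation.

\begin{theorem}\label{thm:bv}
(i) The gradient of a concave function on $\R^H$ has locally bounded variation, and its distributional Hessian is a negative semidefinite matrix of Radon measures \citep[Section 6.3]{EG}.
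(ii) For an open box $Q$ there is a constant $C_Q$ such that every $g$ of bounded variation, with mean $g_Q$ on $Q$, satisfies $\int_Q|g-g_Q|\le C_Q|Dg|(Q)$ \citep[Theorem 3.44]{AFP}.
\end{theorem}

Fix a type and drop its superscript. The diversity of its schedules is measured by
\[
D(y)=\E\|S(y+\xi)-\overline S(y)\|.
\]
Since $S(y+\xi)\in V^\theta$ almost surely,
\begin{equation}\label{eq:Ddist}
D(y)\ge\dist(\overline S(y),V^\theta).
\end{equation}

\begin{lemma}[Diversity forces sensitivity]\label{lem:disp}
For almost every $y$,
\begin{equation}\label{eq:FR}
D(y)\le C\sum_h\big(-\partial_h\overline S_h(y)\big).
\end{equation}
Moreover, let $R$ be a translate of $wK$ with $w>0$. For all $x\in\R^H$, $\epsilon>0$ and $\xi,\xi'\in Q$,
\begin{align}
\int_RD(y)\,\mathbf 1\{\|\overline S(y)-x\|\le\epsilon\}\,dy&\le C\epsilon\,w^{H-1},\label{eq:thin}\\
\int_R\|S(y+\xi)-S(y+\xi')\|\,dy&\le C(1+w)^{H-1}.\label{eq:pair}
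\end{align}
\end{lemma}

\begin{proof}
Almost everywhere, $\partial_h\varphi=\beta^{h-1}S_h$. By Theorem \ref{thm:bv}(i), each $-\partial_hS_h$ is a nonnegative measure. Let $\nu$ be their sum. The entries of a semidefinite matrix are bounded in absolute value by the absolute value of its trace. Hence the total variation measure of $S$ is at most $C\nu$.

For any constant vector $x$, we have $D(y)\le2\E\|S(y+\xi)-x\|$. Take $x$ to be the Lebesgue mean of $S$ on $y+Q$. Since $\rho$ is bounded above and away from zero on $Q$, Theorem \ref{thm:bv}(ii) gives
\[
D(y)\le C\nu(y+\operatorname{int}Q)\le C\int\rho(b-y)\,\nu(db).
\]
Differentiation commutes with convolution, so the last integral equals $-\sum_h\partial_h\overline S_h(y)$ for almost every $y$. This proves \eqref{eq:FR}.

On each line parallel to the $h$-th axis, $\overline S_h$ is Lipschitz and nonincreasing. The condition $\|\overline S(y)-x\|\le\epsilon$ confines its value to an interval of length $C\epsilon$. The integral of $-\partial_h\overline S_h$ over that part of the line is therefore at most $C\epsilon$. The projection of $R$ along this axis has measure at most $Cw^{H-1}$. Fubini's theorem and \eqref{eq:FR} give \eqref{eq:thin}.

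Finally, a cube of side $\ell$ has $\nu$-measure at most $C\ell^{H-1}$. To see this, take a nonnegative cutoff equal to $1$ on the cube, supported in the doubled cube, with gradient at most $C/\ell$. Integrate it against $\nu$, integrate by parts, and use that $S$ is bounded. Now choose an open cube $R'\supset R+Q$ of side $C(1+w)$. Mollifying $S$, integrating its derivative along the segment from $\xi$ to $\xi'$, and passing to the limit bounds the left side of \eqref{eq:pair} by $C\|\xi-\xi'\|\nu(R')$.
\end{proof}

By Assumption \ref{as:weather},
\begin{equation}\label{eq:density}
\text{given $\F_k$, the vector $Y^\theta_{k+1}$ lies in $Y_k^\theta+w_kK^\theta$ and has density at most $Mw_k^{-H}$.}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:main}(b,c)]
(b) Apply \eqref{eq:thin} and \eqref{eq:density} with $x=z^\theta_k$. Summing over types and using \eqref{eq:Ddist} gives, for every $\epsilon>0$,
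\[
\E\big[\dist(z_{k+1},V)\,\mathbf 1\{\|z_{k+1}-z_k\|\le\epsilon\}\big]\le\frac{C\epsilon}{w_k}.
\]
The compact sets $Z^*$ and $V$ are disjoint, so they are at some distance $c>0$. If learning settles, then $\dist(z_{k+1},Z^*)\to0$ and the indicator tends to $1$, both in probability. The left side then has lower limit at least $c$. Hence $\limsup w_k\le C\epsilon/c$, and $\epsilon$ is arbitrary.

(c) If $r=1$, then $\sigma_k\asymp k^{-\delta}$ and $w_k\asymp k^{\delta-1}$. Part (a) applies when $\delta<1$, and part (b) excludes $\delta\ge1$. If $r<1$, then $w_k\ge\gamma_k\exp(\sum_{j\le k}\gamma_j)\to\infty$, which part (b) also excludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lock}]
(a) For $w_k\ge1$, combine \eqref{eq:pair} and \eqref{eq:density}. For $w_k<1$, use that schedules are bounded. Summability follows from \eqref{eq:worig}.

(b) Select one agent of each type, and let $x$ list their schedules on day $k+1$. By \eqref{eq:density}, $x\in V$ almost surely. Averaging (a) over the agents of each type gives $\E\|z_{k+1}-x\|\le C/w_k$. The claim follows because $f$ is Lipschitz.

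(c) Mark the sets of the zero-slope market with a subscript $0$. The function $f$ is the same in both markets, and the two schedules of any path $e$ differ by at most $C\kappa$. Thus $f^*\le\min_{Z_0}f+C\kappa$. For $x$ as in (b), it suffices to show that $\E\dist(x^\theta,V_0^\theta)\le C\sqrt{\kappa/\gamma_k}$.

Let $b=b_{k+1}$ be the selected agent's belief, and let $x'\in X_0^\theta$ have the same path as $x^\theta$. Since $b$ is bounded, $x'$ minimizes $\ip b\cdot$ on $X_0^\theta$ up to $C\kappa$. Suppose $|\ip b{y-y'}|\ge t$ for all distinct $y,y'$ in the finite set $V_0^\theta$. Writing $x'$ as a convex combination of these vertices, the total weight on nonoptimal vertices is at most $C\kappa/t$. So $\dist(x',V_0^\theta)\le C\kappa/t$.

By \eqref{eq:rule}, the supposition fails only if $p_k^\theta$ lies in one of finitely many $\F_k$-measurable slabs of width at most $Ct/\gamma_k$. This has probability at most $Ct/\gamma_k$. Hence
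\[
\E\dist(x^\theta,V_0^\theta)\le C(\kappa+\kappa/t+t/\gamma_k),
\]
and $t=\sqrt{\kappa\gamma_k}$ gives the required bound. The final claim follows from \eqref{eq:worig} and $\kappa/\gamma_k=\kappa\sqrt{k+1}/\delta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:affine} -- Affine Prices}\label{app:affine}

Here $f$ is quadratic, with self-adjoint Hessian $J$, and $p_k=\nabla f(z_k)+\zeta_k$ with $\zeta_k$ i.i.d., bounded and centered. We use the elementary fact that a nonnegative sequence with $t_{k+1}\le(1-\gamma_k)t_k+o(\gamma_k)$ tends to zero.

Starting from zero, define
\[
\tilde z_{k+1}=(1-\gamma_k)\tilde z_k+\gamma_kz_k\in Z,\qquad
\tilde\zeta_{k+1}=(1-\gamma_k)\tilde\zeta_k+\gamma_k\zeta_k.
\]
Since $\E\|\tilde\zeta_{k+1}\|^2\le(1-\gamma_k)\E\|\tilde\zeta_k\|^2+C\gamma_k^2$, we have $\E\|\tilde\zeta_k\|\to0$. As $\nabla f$ is affine, every agent's belief satisfies
\[
b_k=\nabla f(\tilde z_k)^\theta+\sigma_k\big(\xi-\nabla f(0)^\theta\big)+\tilde\zeta_k^\theta.
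\]
Thus $z_k$ minimizes $\ip{\nabla f(\tilde z_k)}\cdot$ over $Z$ up to $\epsilon_k=C(\sigma_k+\|\tilde\zeta_k\|)$, where $\E\epsilon_k\to0$. Smoothness and convexity give
\[
f(\tilde z_{k+1})-f^*\le(1-\gamma_k)\big(f(\tilde z_k)-f^*\big)+\gamma_k\epsilon_k+C\gamma_k^2.
\]
Hence $\E f(\tilde z_k)\to f^*$. It follows that $\dist(\tilde z_k,Z^*)\to0$ and $\nabla f(\tilde z_k)\to p^*$ in mean. So all beliefs converge, and $\E\ip{p^*}{z_k-z^*}\to0$ for any fixed $z^*\in Z^*$.

Summation by parts gives
\[
\sum_{k<T}(z_k-\tilde z_k)=\sum_{k<T}\frac{\tilde z_{k+1}-\tilde z_k}{\gamma_k}=O(\sqrt T).
\]
Since $Z^*$ is convex, the average $\hat z_T=T^{-1}\sum_{k<T}z_k$ approaches $Z^*$ in mean. Therefore $J(\hat z_T-z^*)=\nabla f(\hat z_T)-p^*\to0$. The law of large numbers for $\zeta_k$ now gives the convergence of averaged prices.

Finally, put $q_k=\ip{z_k-z^*}{J(z_k-z^*)}$. Then
\begin{align*}
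f(z_k)-f^*&=\ip{p^*}{z_k-z^*}+\tfrac12q_k,\\
\ip{\nabla f(z_k)}{z_k}+\Pi^*&=\ip{p^*}{z_k-z^*}+q_k+\ip{J(z_k-z^*)}{z^*}.
\end{align*}
Taking expectations and time averages proves \eqref{eq:twice}. The last claim follows from Proposition \ref{prop:lock}(b). \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:example} -- The Test Case}\label{app:example}

The LMP at bus 2 is $\pi+z$ plus the noise. Hourly purchases lie in $[-d,u]$, so all daily LMP vectors at this bus lie in $K$. Assumptions \ref{as:lmp}, \ref{as:prior} and \ref{as:weather} hold for $\beta$ near $1$. Since $\underline P_{11}>0>\overline P_1$, condition \eqref{eq:drop} holds with $s=11$ and $t=12$, which gives Assumption \ref{as:empty}.

\emph{Equilibrium.} We have $\ip{p^*}x=-\sum_{h\le10}x_h+x_{11}$. The sum $\sum_{h\le10}v(e_h-e_{h-1})$ is strictly convex in $(e_1,\dots,e_{10})$, so its maximizers are binary paths. A binary path with $c\le5$ charges gives $c(u-d)$ if $e_{10}=0$, and $c(u-d)+d$ if $e_{10}=1$. The maximizers are therefore the paths of the $x^{(j)}$. They also minimize $x_{11}=v(-e_{10})$. Hence the $x^{(j)}$ are exactly the optimal schedules at $p^*$.

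Now
\[
f(z)-f(0)=\ip\pi z+\tfrac12\|z\|^2,\qquad\nabla f(z^*)=p^*.
\]
So $z^*$ is an equilibrium, and it is unique by strict convexity. It is optimal at $p^*$ but differs from every $x^{(j)}$. Thus $z^*\notin X$, and the market requires splitting.

Suppose a mean-field equilibrium had a common deterministic stationary policy. Its expected prices would lie in $K$. By Lemma \ref{lem:empty}(a), every battery would be empty after hour 11, whatever its earlier state. All agents would then follow one schedule $x\in X$, which would be an equilibrium. This contradicts $z^*\notin X$.

\emph{Cost and profit.} By Proposition \ref{prop:affine}, under the original rule all beliefs converge to $p^*$ and $\hat z_T\to z^*$. By compactness, each agent's schedule approaches the set $\{x^{(j)}\}_j$ in probability. By Proposition \ref{prop:lock}(a), so does $z_k$. The long-run cost relative to no batteries is therefore at least $\ip\pi{z^*}+\frac12\min_j\|x^{(j)}\|^2$. The long-run profit is at most $-\ip\pi{z^*}-\min_j\|x^{(j)}\|^2$.

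These expressions are continuous in $\beta$. At $\beta=1$, to three decimals,
\begin{align*}
\ip{p^*}{z^*}&=3d-5u=-2.856, & \|z^*\|^2&=\tfrac12u^2+2(u-d)^2+d^2=1.516,\\
\ip\pi{z^*}&=\ip{p^*}{z^*}-\|z^*\|^2=-4.372, & \|x^{(j)}\|^2&=5(u^2+d^2)=10.223.
\end{align*}
The two bounds are $0.739$ and $-5.851$. The equilibrium cost and profit are $-3.614$ and $2.856$.

\emph{Volatility.} At $\beta=1$, the cyclic total variation of $\pi$ is $u+3d+4<7.82$, and that of $p^*$ is $4$. Noise changes each hourly difference by at most $0.1$, so the volatilities are below $8.92$ and at most $5.1$. In hours $2,\dots,9$, $\pi$ is constant, while each $x^{(j)}$ has at least seven entries alternating between $u$ and $-d$. These hours alone contribute at least $6(u+d)-0.7>11.3$. By continuity, all the bounds in Table \ref{tab} hold for $\beta$ near $1$. \hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem[Abernethy et~al.(2014)]{ALST} Abernethy J, Lee C, Sinha A, Tewari A (2014) Online linear optimization via smoothing. \emph{Conference on Learning Theory}.

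\bibitem[Al~Dandachly et~al.(2026)]{AlD} Al Dandachly N, Gao S, Malham\'e R (2026) Price-coordinated mean field games with state augmentation for decentralized battery charging. arXiv:2604.05269.

\bibitem[Ambrosio et~al.(2000)]{AFP} Ambrosio L, Fusco N, Pallara D (2000) \emph{Functions of Bounded Variation and Free Discontinuity Problems} (Oxford University Press).

\bibitem[Bena\"im and Faure(2013)]{BF} Bena\"im M, Faure M (2013) Consistency of vanishingly smooth fictitious play. \emph{Mathematics of Operations Research} 38(3).

\bibitem[Cardaliaguet and Hadikhanloo(2017)]{CH} Cardaliaguet P, Hadikhanloo S (2017) Learning in mean field games: The fictitious play. \emph{ESAIM: Control, Optimisation and Calculus of Variations} 23(2).

\bibitem[Evans and Gariepy(1992)]{EG} Evans LC, Gariepy RF (1992) \emph{Measure Theory and Fine Properties of Functions} (CRC Press).

\bibitem[Feng and Liu(2025)]{FL} Feng C, Liu AL (2025) Decentralized integration of grid edge resources into wholesale electricity markets via mean-field games. arXiv:2503.07984.

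\bibitem[Fudenberg and Kreps(1993)]{FK} Fudenberg D, Kreps DM (1993) Learning mixed equilibria. \emph{Games and Economic Behavior} 5(3).

\bibitem[Fudenberg and Takahashi(2011)]{FT} Fudenberg D, Takahashi S (2011) Heterogeneous beliefs and local information in stochastic fictitious play. \emph{Games and Economic Behavior} 71(1).

\bibitem[Gan et~al.(2013)]{Gan} Gan L, Topcu U, Low SH (2013) Optimal decentralized protocol for electric vehicle charging. \emph{IEEE Transactions on Power Systems} 28(2).

\bibitem[Hadikhanloo et~al.(2021)]{HLMS} Hadikhanloo S, Laraki R, Mertikopoulos P, Sorin S (2021) Learning in nonatomic games, Part I: Finite action spaces and population games. arXiv:2107.01595.

\bibitem[Hannan(1957)]{Hannan} Hannan J (1957) Approximation to Bayes risk in repeated play. \emph{Contributions to the Theory of Games}, vol.~3 (Princeton University Press).

\bibitem[Harsanyi(1973)]{Harsanyi} Harsanyi JC (1973) Games with randomly disturbed payoffs: A new rationale for mixed-strategy equilibrium points. \emph{International Journal of Game Theory} 2.

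\bibitem[Hirth(2026)]{Hirth} Hirth L (2026) The overlooked price feedback: Why simulations overstate distribution grid peaks from home batteries under real-time pricing. arXiv:2609.35111, version of November 2026.

\bibitem[Hofbauer and Sandholm(2002)]{HS} Hofbauer J, Sandholm WH (2002) On the global convergence of stochastic fictitious play. \emph{Econometrica} 70(6).

\bibitem[Hopkins(1999)]{Hopkins} Hopkins E (1999) Learning, matching, and aggregation. \emph{Games and Economic Behavior} 26(1).

\bibitem[Kalai and Vempala(2005)]{KV} Kalai A, Vempala S (2005) Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences} 71(3).

\bibitem[Laskowski(1992)]{Laskowski} Laskowski MC (1992) Vapnik--Chervonenkis classes of definable sets. \emph{Journal of the London Mathematical Society} 45(2).

\bibitem[Lavigne and Pfeiffer(2023)]{LP} Lavigne P, Pfeiffer L (2023) Generalized conditional gradient and learning in potential mean field games. \emph{Applied Mathematics \& Optimization} 88.

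\bibitem[Ma et~al.(2013)]{Ma} Ma Z, Callaway DS, Hiskens IA (2013) Decentralized charging control of large populations of plug-in electric vehicles. \emph{IEEE Transactions on Control Systems Technology} 21(1).

\bibitem[Nesterov(2009)]{Nesterov} Nesterov Y (2009) Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming} 120(1).

\bibitem[P\'erolat et~al.(2021)]{Perolat} P\'erolat J, et al. (2021) Scaling up mean field games with online mirror descent. arXiv:2103.00623.

\bibitem[Shamir and Zhang(2013)]{SZ} Shamir O, Zhang T (2013) Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{International Conference on Machine Learning}.

\bibitem[Swenson et~al.(2015)]{SKX} Swenson B, Kar S, Xavier J (2015) From weak learning to strong learning in fictitious play type algorithms. arXiv:1504.04920.

\bibitem[van~der Vaart and Wellner(1996)]{VW} van der Vaart AW, Wellner JA (1996) \emph{Weak Convergence and Empirical Processes} (Springer).

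\bibitem[Zamani and Glineur(2023)]{ZG} Zamani M, Glineur F (2023) Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

\end{thebibliography}
\end{document}
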